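\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\JFV}{\mathrm{J}\text{-}\mathrm{FV}}
\newcommand{\CFV}{\mathrm{CFV}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\bf The exact bias of the functional variance\\ under arbitrary priors\\ via the joint functional variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional variance (FV) adds up the posterior variances of $n$ sample-wise log-likelihoods, and the joint functional variance (J-FV) is the posterior variance of their sum. Okuno and Yano used FV to estimate the generalization gap of overparameterized models, and set J-FV aside as biased. We show that $\JFV/n$ measures the bias of FV itself. For an equicontinuous class of losses satisfying a tail condition, we let the prior vary arbitrarily with $n$ and find all possible limits of the ratio of $\E[\FV-\JFV/n]$ to a gap that is not exponentially small. The limits form an explicit interval that depends on one number, the largest lattice span $h$ of a log-likelihood ratio. As $h\to0$, its endpoints are $1\pm\{8\pi^2+o(1)\}h^{-1}e^{-2\pi^2/h}$. If the data have connected support, then $h=0$, and the corrected estimator is asymptotically unbiased uniformly over all priors. We apply this, without linearization, to deep networks with order $n^2$ parameters. The correction is necessary: a rank-one design contradicts the unbiasedness theorem stated for FV in overparameterized linear regression.
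\end{abstract}

\noindent{\it Keywords:} Bayesian inference, Lattice distributions, Neural networks, Strong priors, WAIC.

\section{Introduction}

Models with more parameters than observations are usually trained with a penalty, such as weight decay, that is as large as the training loss. In Bayesian terms, the log-prior then grows in proportion to the sample size $n$. The size of the network may grow as well, and the resulting prior on functions is rarely known in any useful form. An estimator of the \emph{generalization gap}, the excess of test loss over training loss, should therefore be valid whatever this prior turns out to be.

A standard estimator is the functional variance (FV), the penalty term of the widely applicable information criterion (WAIC). Watanabe (2010a) proved its asymptotic unbiasedness for singular analytic models with a fixed dimension and a fixed prior. Watanabe (2010b) treated misspecification under a renormalizability condition, and asked for a theory without it. Nagayasu and Watanabe (2020) studied models with several optimal distributions and left the behaviour of WAIC open. For priors that grow with $n$, corrections have been proposed in regular models (Ninomiya, 2021; Iba and Yano, 2022; Iba, 2023). Okuno and Yano (2021) brought FV to overparameterized linear regression, with a prior of precision proportional to $n$, and computed it for neural networks by Langevin dynamics.

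In a remark, Okuno and Yano also considered the joint functional variance (J-FV), and discarded it because it does not estimate the gap. We ask whether it estimates something else, namely the error of FV:
\begin{quote}
\emph{Do FV and J-FV together determine the generalization gap under every prior? If not, how large can the remaining bias be?}
\end{quote}
Our answers are as follows.
\begin{itemize}
\item \emph{Exact worst-case bias:} For each class of losses satisfying two conditions, we find the exact asymptotic range of the relative bias of $\FV-\JFV/n$ over all sequences of priors (Theorem~\ref{thm:main}). The range reduces to zero if and only if no non-constant log-likelihood ratio has a lattice distribution.
\item \emph{Overparameterized regression:} The corrected estimator is asymptotically unbiased for deep networks of width $O(n)$ (Theorem~\ref{thm:nn}). FV alone is biased even in the linear model, contrary to Theorem~1 of Okuno and Yano (Proposition~\ref{prop:linear}).
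\end{itemize}

Our conditions concern the loss as a function of the \emph{data}. We assume nothing about the number of parameters, smoothness in the parameters, identifiability, correct specification, or uniqueness of the optimum. In this generality, higher posterior cumulants can be as large as the variance, and the usual expansions fail. We use instead an approximate invariance of the law of the posterior.

Section~\ref{sec:theory} states the main theorem, Section~\ref{sec:regression} treats regression and compares our results with earlier ones, and Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material.

\section{Theoretical results for the centered functional variance}
\label{sec:theory}

\subsection{Problem setting}

Let $Z_1,\dots,Z_n$ be i.i.d.\ from a distribution $P$ with support $\cZ\subset\R^m$. Let $\ell_\theta(z)$ be a loss, such as a negative log-likelihood, and let $\rho_0$ be a prior. Both the prior and the parameter space may depend on $n$. The quasi-posterior based on the first $k$ observations is
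\[
\rho_k(\diff\theta)\propto\exp\Big\{-\sum_{i=1}^k\ell_\theta(Z_i)\Big\}\rho_0(\diff\theta).
\]
We write $\E_\theta,\V_\theta$ for the mean and variance under $\rho_n$, and $\E$ for expectation over the data. With an independent copy $(Z_i^*)$ of the sample, the Gibbs generalization gap is
\[
\Delta:=\E\,\E_\theta\Big[\sum_{i=1}^n\{\ell_\theta(Z_i^*)-\ell_\theta(Z_i)\}\Big].
\]
In regression, $Z_i$ contains the covariate, so this is the random-design gap. The two functional variances are
\[
\FV:=\sum_{i=1}^n\V_\theta[\ell_\theta(Z_i)],\qquad
\JFV:=\V_\theta\Big[\sum_{i=1}^n\ell_\theta(Z_i)\Big],
\]
and we study the \emph{centered functional variance}
\begin{equation}\label{eq:cfv}
\CFV:=\FV-\frac1n\JFV=\frac1n\sum_{i<j}\V_\theta[\ell_\theta(Z_i)-\ell_\theta(Z_j)].
\end{equation}

Fix $z_0\in\cZ$. Subtracting $\ell_\theta(z_0)$ from the loss and multiplying the prior by $e^{-n\ell_\theta(z_0)}$ leaves $\rho_n$, $\Delta$ and $\CFV$ unchanged. We may therefore identify $\theta$ with the function $\ell=\ell_\theta-\ell_\theta(z_0)$. From now on, a \emph{model} is a set $\cL$ of at least two functions on $\cZ$ that vanish at $z_0$, and a \emph{prior} is any Borel probability measure on $\cL$. Let
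\[
\mathcal R:=\{\ell-\ell':\ell,\ell'\in\cL,\ \ell\ne\ell'\}
\]
be the set of log-likelihood ratios, and let $Z,Z'\sim P$ be independent. We assume the following.
\begin{itemize}
\item[(C1)] $\cL$ consists of continuous functions and is compact under locally uniform convergence.
\item[(C2)] There is a continuous function $B\ge\sup_{\ell\in\cL}|\ell|$ on $\cZ$, with compact sublevel sets, such that for every $t>0$ we have $\E e^{tB(Z)}<\infty$ and
\[
C_t:=\sup_{r\in\mathcal R}\frac{\E[e^{tB(Z)}\{r(Z)-r(Z')\}^2]}{\E[\{r(Z)-r(Z')\}^2]}<\infty.
\]
\end{itemize}

The \emph{span} $h(r)$ of $r\in\mathcal R$ is the largest $s>0$ with $r(\cZ)\subset s\mathbb Z$, or zero if no such $s$ exists. The span of the model is
\[
h:=\sup_{r\in\mathcal R}h(r).
\]
It is finite. Indeed, if $h(r)>2K$, then $r=0$ on $\{B\le K\}$, and (C2) gives $e^K\le2C_1$.

\subsection{Exact asymptotic range of the bias}

Let $\varphi(t):=e^t/(1+e^t)^2$ be the logistic density, whose Fourier transform is $\pi\omega/\sinh(\pi\omega)$. Put $\vartheta_0:=1$ and, for $h>0$,
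\begin{equation}\label{eq:theta}
\vartheta_h(t):=h\sum_{k\in\mathbb Z}\varphi(t+kh)
=1+2\sum_{j=1}^\infty\frac{2\pi^2j/h}{\sinh(2\pi^2j/h)}\cos\frac{2\pi jt}{h}.
\end{equation}
The second expression comes from Poisson summation. Write $c_-(h):=\min_t\vartheta_h(t)$ and $c_+(h):=\max_t\vartheta_h(t)$, so that $c_-(h)\le1\le c_+(h)$. Our main result is proved in Supplement~\ref{sup:main}.

\begin{theorem}\label{thm:main}
Assume (C1) and (C2).
\begin{itemize}
\item[(i)] For every sequence of priors with $n^{-1}\log\Delta\to0$,
\[
c_-(h)\le\liminf_{n\to\infty}\frac{\E[\CFV]}{\Delta}\le\limsup_{n\to\infty}\frac{\E[\CFV]}{\Delta}\le c_+(h).
\]
\item[(ii)] Every point of $[c_-(h),c_+(h)]$ is the limit of this ratio for some sequence of priors with $\Delta\to\infty$.
\item[(iii)] We have $h=0$ if and only if
\[
\lim_{n\to\infty}\ \sup_{\rho_0}\ \frac{|\E[\CFV]-\Delta|}{1+\Delta}=0,
\]
where the supremum is over all priors on $\cL$.
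\end{itemize}
\end{theorem}

If $\cZ$ is connected, each $r(\cZ)$ is a non-degenerate interval, so $h=0$. Theorem~\ref{thm:main} then says that, uniformly over priors,
\begin{equation}\label{eq:state}
\E[\FV]-\Delta=\frac1n\E[\JFV]+o(1+\Delta).
\end{equation}
On every compact disconnected $\cZ$, this fails for some model: take $\cL=\{0,h\mathbf 1_A\}$, where $A\not\ni z_0$ is non-empty, open and closed. The failure is very small for moderate $h$, however. By \eqref{eq:theta},
\[
c_\pm(h)=1\pm\{8\pi^2+o(1)\}\,h^{-1}e^{-2\pi^2/h}\qquad(h\to0).
\]
The worst relative bias is about $2.1\times10^{-7}$ for $h=1$, $2.0\times10^{-3}$ for $h=2$, and $0.14$ for $h=4$. These numbers do not depend on $P$ or on the size of the model.

We comment on the conditions. By the Arzel\`a--Ascoli theorem, (C1) holds for the closure of any pointwise bounded equicontinuous class. For example, $\cL$ may consist of all $1$-Lipschitz functions vanishing at $z_0$. Condition (C2) prevents two losses from differing only far out in the tail. It is automatic when $\cZ$ is compact. Since $0\le\Delta=O(n)$, the condition in (i) excludes only exponentially small gaps.

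Two lemmas explain why a single number $h$ governs the bias. Let $\cM$ be the compact space of probability measures on $\cL$, with the weak topology. Let $\cM_0$ be the set of point masses, and $\cM_1:=\cM\setminus\cM_0$. For a finite real combination $\xi=\sum_ks_k\delta_{a_k}$ of points of $\cZ$, define
\[
\xi(\ell):=\sum_ks_k\ell(a_k),\qquad (T_\xi\rho)(\diff\ell)\propto e^{-\xi(\ell)}\rho(\diff\ell).
\]
Thus $T_a:=T_{\delta_a}$ is the Bayes update by one observation $a$, and $T_{z_0}$ is the identity. Put
\[
v(\rho;z,z'):=\V_{\ell\sim\rho}[\ell(z)-\ell(z')],\qquad V(\rho):=\E[v(\rho;Z,Z')].
\]
The function $V$ is continuous on $\cM$ and positive exactly on $\cM_1$.

One more observation hardly changes the law of a large sample. As a result, the rescaled law of the posterior has subsequential limits on $\cM_1$ that are invariant under every update $T_a$. The first lemma says that such limits are one-dimensional, even when $\cL$ is infinite-dimensional.

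\begin{lemma}\label{lem:segment}
Let $Q$ be a Borel measure on $\cM_1$ with $\int V\diff Q<\infty$, invariant under $T_a$ for every $a\in\cZ$. Then $Q$-almost every $\rho$ is supported on a line segment.
\end{lemma}

The second lemma reduces a measure on a segment to measures on its two endpoints. Both lemmas are proved in Supplement~\ref{sup:lemmas}.

\begin{lemma}\label{lem:logistic}
Let $\mu$ be a probability measure on $[0,1]$, and let $\Lambda(u):=\log\int e^{ux}\mu(\diff x)$. There is a unique finite non-negative measure $\eta$ on $\R$ such that
\[
\Lambda''(u)=\int\varphi(u-t)\,\eta(\diff t)\qquad(u\in\R),
\]
and $\eta$ depends measurably on $\mu$.
\end{lemma}

After these reductions, the gap becomes an integral of $\varphi$, and $\E[\CFV]$ becomes a Riemann sum for that integral with mesh $h(r)$. This is the origin of \eqref{eq:theta}.

\begin{remark}[Unbiasedness without concentration]\label{rem:ties}
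For the two-point priors of Supplement~\ref{sup:sharp}, $\Delta$ has order $\sqrt n$, while $\CFV\to0$ in probability. The mean of CFV comes from an event of probability of order $n^{-1/2}$, on which the two hypotheses are nearly tied. On that event, third posterior cumulants have the same order as the variances. Hence Theorem~\ref{thm:main} cannot be proved by bounding higher cumulants, and it cannot be strengthened to convergence in probability.
\end{remark}

\section{Overparameterized regression}
\label{sec:regression}

We now take $z=(x,y)$ and use the loss and the prior of Okuno and Yano (2021):
\begin{equation}\label{eq:ridge}
\ell_\theta(x,y)=\frac{\{y-g_\theta(x)\}^2}{2\sigma_0^2},\qquad
\rho_0=N_p\Big(0,\frac{\sigma_0^2}{\alpha n}I_p\Big),
\end{equation}
with $\alpha,\sigma_0>0$ fixed.

\subsection{Necessity of the correction in linear models}

The next example is a direct calculation, given in Supplement~\ref{sup:linear}.

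\begin{prop}\label{prop:linear}
Let $p\ge n$, $w:=p^{-1/2}(1,\dots,1)^\top$ and $b>0$. Take $g_\theta(x)=x^\top\theta$, $x\sim N_p(0,ww^\top)$ and $y=x^\top\beta_0+\varepsilon$, where $\beta_0=bw$ and $\varepsilon\sim N(0,\sigma_0^2)$ is independent of $x$. Put $\kappa:=b^2\alpha^2/\{\sigma_0^2(1+\alpha)^3\}$. Then
\[
\E[\FV]\to\frac1{1+\alpha}+3\kappa,\qquad
\frac{\E[\JFV]}n\to\kappa,\qquad
\Delta\to\frac1{1+\alpha}+2\kappa.
\]
The first two limits also hold in probability for the expectations given the design. The fixed-design gap tends in probability to $1/(1+\alpha)$.
\end{prop}

FV thus overestimates both gaps, by amounts that can be made arbitrarily large. The example has $\operatorname{tr}(ww^\top)=1$ and $p^{1/2}\|\beta_0\|_\infty=b$. It therefore meets the hypotheses of Theorem~1 of Okuno and Yano (2021), which asserts that the bias for the fixed-design gap vanishes. The third step of their proof uses $\|V^\top\beta_0\|_\infty\le\|\beta_0\|_\infty$, where $V$ is the matrix of right singular vectors of the design. Here the two sides are $b$ and $bp^{-1/2}$. Their exact identities for FV and J-FV are unaffected, and we use them in the calculation.

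\subsection{Application to non-linear models}

Let $g_\theta$ be a fully connected network with a fixed number $L$ of layers, with or without biases. Its activation is Lipschitz and vanishes at zero, as ReLU and $\tanh$ do. The hidden widths may vary with $n$ subject to being $O(n)$, so $p$ may have order $n^2$.

\begin{theorem}\label{thm:nn}
Let $x\in\R^d$ be bounded and $y=g_*(x)+\varepsilon$, where $g_*$ is any bounded measurable function. Suppose that $\varepsilon$ is independent of $x$, that $\E e^{t|\varepsilon|}<\infty$ for all $t$, and that $\varepsilon$ is not concentrated on an arithmetic progression. Then \eqref{eq:state} holds for the network under \eqref{eq:ridge}.
\end{theorem}

The proof is in Supplement~\ref{sup:nn}. The network need not represent $g_*$, and $\sigma_0^2$ need not be the true noise variance. The posterior may have many modes that represent different functions.

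\subsection{Langevin implementation}

The Langevin FV is computed from the losses $\ell_{\gamma^{(t)}}(Z_i)$ along a trajectory $\{\gamma^{(t)}\}$. To approximate CFV, subtract from these losses their average over $i$ at each step $t$, and then take the same empirical variances. No further gradients are needed. Our theorems concern the exact posterior, and do not bound mixing or discretization errors. Remark~\ref{rem:ties} shows that mixing can matter: in that example, a sampler confined to one hypothesis always reports zero.

\subsection{Comparison to the existing results}

Centering is not new. It appears in the Bayesian infinitesimal jackknife of Giordano and Broderick (2023). CFV is the trace of the double-centered posterior covariance matrix that Iba (2023) discusses for strong priors in regular models. Ninomiya (2021) handles strong priors by a Hessian-based criterion, assuming identifiability and a unique optimum. Iba and Yano (2022) prove unbiasedness for general losses, assuming that third posterior cumulants and the increment of the learning curve are negligible. They also identify and remove a strong-prior bias in a location model.

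To our knowledge, the uniformity over all priors, the exact range $[c_-(h),c_+(h)]$ and the criterion $h=0$ are new. Our invariance argument is in the spirit of stochastic stability in spin glasses (Aizenman and Contucci, 1998). Lemma~\ref{lem:segment} uses a mass-transport argument (Benjamini et al., 1999). The integral formula behind Lemma~\ref{lem:logistic} is the exponential representation of complete Bernstein functions (Schilling et al., 2012); we derive it directly, together with the monotonicity that we need.

\section{Conclusion}
\label{sec:conclusion}

The joint functional variance, divided by $n$, accounts for the bias of the functional variance under every prior, apart from a lattice effect whose exact range we found. The proof uses compactness and gives no rate of convergence. Rates, networks with unbounded inputs, and guarantees for finite Langevin runs remain open.

\appendix
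\section*{Supplementary material}

Throughout, $Z,Z',Z''\sim P$ and $U\sim\mathrm{Unif}[0,1]$ are independent of each other and of the sample. Constants $C$ do not depend on $n$ or on the prior.

If $|\xi(\ell)|\le K$ on $\cL$, the density of $T_\xi\rho$ with respect to $\rho$ lies in $[e^{-2K},e^{2K}]$. A variance is the smallest second moment about a constant, so for bounded measurable $f$,
\begin{equation}\label{eq:compare}
e^{-2K}\V_\rho[f]\le\V_{T_\xi\rho}[f]\le e^{2K}\V_\rho[f].
\end{equation}

\section{Proof of the main theorem}
\label{sup:main}

We prove Theorem~\ref{thm:main} assuming Lemmas~\ref{lem:segment} and~\ref{lem:logistic}.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

\textbf{The first step: Exact representations.} Put
\[
\xi_F:=\delta_Z+\delta_{Z'},\qquad \xi_G:=\delta_{Z''}+U\delta_Z+(1-U)\delta_{Z'},
\]
and define $F(\rho):=\E[v(T_{\xi_F}\rho;Z,Z')]$ and $G(\rho):=\E[v(T_{\xi_G}\rho;Z,Z')]$. We claim that, for $n\ge2$,
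\begin{equation}\label{eq:rep}
\E[\CFV]=\frac{n-1}2\E[F(\rho_{n-2})],\qquad \Delta=\frac n2\E[G(\rho_{n-2})].
\end{equation}
The first identity follows from \eqref{eq:cfv} and exchangeability. For the second, let $f(s)$ be the mean of $\ell(Z)-\ell(Z')$ under $T_{s\delta_Z+(1-s)\delta_{Z'}}\rho_{n-1}$. Exchangeability gives $\Delta=n\E[f(0)]=-n\E[f(1)]$. Moreover,
\[
-f'(s)=v(T_{s\delta_Z+(1-s)\delta_{Z'}}\rho_{n-1};Z,Z').
\]
Integrating over $s\in[0,1]$ proves the claim, because $\rho_{n-1}$ has the law of $T_{Z''}\rho_{n-2}$.

With $D:=\frac12\{(\ell-\ell')(z)-(\ell-\ell')(z')\}^2$, we have $v(\rho;z,z')=\iint D\,\rho(\diff\ell)\rho(\diff\ell')$. Hence (C2) and the arithmetic--geometric mean inequality give
\begin{equation}\label{eq:tail}
\E[e^{t\{B(Z)+B(Z')\}}v(\rho;Z,Z')]\le C_{2t}V(\rho).
\end{equation}
Apply \eqref{eq:compare} with $K=B(Z)+B(Z')+B(Z'')$. Both $F$ and $G$ lie between $\E[e^{-2K}v]$ and $\E[e^{2K}v]\le CV$. The Cauchy--Schwarz inequality gives $V^2\le\E[e^{-2K}v]\,\E[e^{2K}v]$. Therefore
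\begin{equation}\label{eq:equiv}
C^{-1}V\le F\le CV,\qquad C^{-1}V\le G\le CV.
\end{equation}

\textbf{The second step: A limiting measure.} It suffices to show that every subsequence has a further subsequence along which $\E[\CFV]/\Delta$ converges to a point of $[c_-(h),c_+(h)]$. Put $v_n:=\E[V(\rho_{n-2})]$. By \eqref{eq:rep}, \eqref{eq:equiv} and the assumption on $\Delta$, we have $n^{-1}\log v_n\to0$.

Let $\Omega:=\cM\times\cL^2\times\cZ^2$, with points $\omega=(\rho,\ell,\ell',z,z')$. Define the probability measure
\[
\nu_n(\diff\omega):=v_n^{-1}D\ \mathbb P(\rho_{n-2}\in\diff\rho)\,\rho(\diff\ell)\rho(\diff\ell')P(\diff z)P(\diff z').
\]
By \eqref{eq:tail}, $\int e^{t\{B(z)+B(z')\}}\diff\nu_n\le C_{2t}$ for all $t$. Since $B$ has compact sublevel sets, $(\nu_n)$ is tight. Pass to a subsequence with $\nu_n\to\nu$ weakly. By uniform integrability, $\int\psi\,\diff\nu_n\to\int\psi\,\diff\nu$ whenever $\psi$ is continuous and $|\psi|\le Ce^{t\{B(z)+B(z')\}}$ for some $t$.

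The density of $(T_\xi\rho)^{\otimes2}$ with respect to $\rho^{\otimes2}$ is
\[
w_\xi(\omega):=e^{-\xi(\ell)-\xi(\ell')}\Big/\Big\{\int e^{-\xi(\ell'')}\rho(\diff\ell'')\Big\}^2.
\]
The functions $w_F:=w_{\delta_z+\delta_{z'}}$ and $w_G:=\E[w_{\delta_{Z''}+U\delta_z+(1-U)\delta_{z'}}]$ are continuous and satisfy the growth bound with $t=4$. Thus
\begin{equation}\label{eq:limits}
\frac{\E[F(\rho_{n-2})]}{v_n}\to\int w_F\,\diff\nu,\qquad
\frac{\E[G(\rho_{n-2})]}{v_n}\to\int w_G\,\diff\nu\ge C^{-1}.
\end{equation}

\textbf{The third step: Invariance.} Write $T_a\omega:=(T_a\rho,\ell,\ell',z,z')$. We show that
\begin{equation}\label{eq:inv}
\int\psi(T_a\omega)\,w_{\delta_a}(\omega)\,\nu(\diff\omega)=\int\psi\,\diff\nu
\end{equation}
for all $a\in\cZ$ and all non-negative Borel $\psi$. This is an equality of two finite measures, so we may assume that $\psi$ is continuous and $0\le\psi\le1$.

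Denote the left side by $I(a)$, and the same integral under $\nu_n$ by $I_n(a)$. The function $I$ is continuous, $I_n\to I$ pointwise, and $I_n\le e^{4B}$. Put
\[
\Psi(\rho):=\int\psi D\ \rho(\diff\ell)\rho(\diff\ell')P(\diff z)P(\diff z').
\]
Then $0\le\Psi\le V$ and $I_n(a)=\E[\Psi(T_a\rho_{n-2})]/v_n$.

Let $A$ be a ball centered at a point of $\cZ$, and let $\hat P(A)$ be the fraction of $Z_1,\dots,Z_{n-1}$ lying in $A$. Since $\rho_{n-1}$ is symmetric in these observations,
\[
\int_AI_n\,\diff P=\frac{\E[\Psi(\rho_{n-1})\mathbf 1_A(Z_{n-1})]}{v_n}=\frac{\E[\Psi(\rho_{n-1})\hat P(A)]}{v_n}.
\]
By \eqref{eq:compare}, $\E[V(\rho_{n-1})]\le Cv_n$. Hoeffding's inequality therefore gives, for every $\epsilon>0$,
\[
\Big|\int_AI_n\,\diff P-P(A)\frac{\E[\Psi(\rho_{n-1})]}{v_n}\Big|
\le C\epsilon+\frac{2\max V}{v_n}e^{-2(n-1)\epsilon^2}.
\]
The last term tends to zero. Hence $P(A)^{-1}\int_AI\,\diff P$ does not depend on $A$. Shrinking balls around $a$ and around $z_0$ gives $I(a)=I(z_0)$, which is \eqref{eq:inv}.

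\textbf{The fourth step: Separating the point masses.} Let $\Omega_j:=\{\omega:\rho\in\cM_j\}$ for $j=0,1$. Both sets are invariant under $T_a$.

Every point of $\Omega_0$ is fixed by $T_a$. So \eqref{eq:inv} gives $w_{\delta_a}=1$ almost everywhere on $\Omega_0$, simultaneously for all $a$ in a countable dense set. If $\rho$ is the point mass at $\ell_*$, then $w_\xi=\exp\{\xi(2\ell_*-\ell-\ell')\}$. By continuity in $a$, we get $\ell+\ell'=2\ell_*$ almost everywhere on $\Omega_0$. There $w_\xi=1$ for every $\xi$, and in particular $w_F=w_G=1$.

Next, let $\bar\nu_n,\bar\nu$ be the $\rho$-marginals of $\nu_n,\nu$, and put $Q:=V^{-1}\bar\nu$ on the open set $\cM_1$. Let $\psi$ be bounded, continuous, and zero for $\rho$ outside a compact subset of $\cM_1$. Then $\Psi/V$, extended by zero, is continuous on $\cM$. The identity $\int\psi\,\diff\nu_n=\int(\Psi/V)\diff\bar\nu_n$ therefore passes to the limit. Such functions determine measures on $\Omega_1$, so
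\[
\nu(\diff\omega)=D\ Q(\diff\rho)\rho(\diff\ell)\rho(\diff\ell')P(\diff z)P(\diff z')\quad\text{on }\Omega_1.
\]
Together with \eqref{eq:rep} and \eqref{eq:limits}, this yields
\begin{equation}\label{eq:ratio}
\frac{\E[\CFV]}{\Delta}\to\frac{\nu(\Omega_0)+\int F\,\diff Q}{\nu(\Omega_0)+\int G\,\diff Q}.
\end{equation}
We have $\int V\diff Q\le1$. Taking $\psi=\mathbf 1_{\cM_1}(\rho)f(\rho)/V(\rho)$ in \eqref{eq:inv} gives $\int f(T_a\rho)\diff Q=\int f\diff Q$ for all Borel $f\ge0$. Thus Lemma~\ref{lem:segment} applies to $Q$.

\textbf{The fifth step: Periodic measures on the line.} For $Q$-almost every $\rho$, the convex hull of the support is a segment $\{\ell_\rho+xr_\rho:0\le x\le1\}$. Its endpoints lie in the support, so $r_\rho\in\mathcal R$. Fix a dense sequence in $\cZ$, and orient the segment so that $r_\rho(a)>0$ at the first point $a$ of the sequence with $\V_\rho[\ell(a)]>0$. The endpoints are the limits of the means of $T_{\pm k\delta_a}\rho$ as $k\to\infty$, so they are measurable in $\rho$.

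Apply Lemma~\ref{lem:logistic} to the law of the coordinate $x$ under $\rho$, and call the resulting measure $\eta_\rho$. The map $T_\xi$ preserves $r=r_\rho$ and tilts the law of $x$ by $e^{-\xi(r)x}$. By uniqueness, it translates $\eta_\rho$ by $\xi(r)$. Since $\varphi$ is even,
\begin{equation}\label{eq:segment}
v(T_\xi\rho;z,z')=\{r(z)-r(z')\}^2\int\varphi(t+\xi(r))\,\eta_\rho(\diff t).
\end{equation}

Define a measure on $\mathcal R\times\R$ by $\lambda:=\int(\delta_{r_\rho}\otimes\eta_\rho)\,Q(\diff\rho)$, and put $q(r):=\E[\{r(Z)-r(Z')\}^2]>0$. By \eqref{eq:segment}, $\int q(r)\varphi(t)\,\diff\lambda=\int V\diff Q<\infty$. We can therefore disintegrate $\lambda$ as $\bar\lambda(\diff r)\lambda_r(\diff t)$, with $\bar\lambda$ $\sigma$-finite and $\int\varphi\,\diff\lambda_r=1$. In particular, each $\lambda_r$ is locally finite.

The invariance of $Q$ makes $\lambda$ invariant under $(r,t)\mapsto(r,t+r(a))$. So, for almost every $r$, the measure $\lambda_r$ is invariant under translation by $r(a)$ for all $a$ in the dense sequence. It is then invariant under the closed group that these numbers generate. That group is $\R$ if $h(r)=0$, and $h(r)\mathbb Z$ otherwise.

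Put $f_r(u):=\int\varphi(t+u)\lambda_r(\diff t)$. If $h(r)=0$, then $\lambda_r$ is a multiple $m_r$ of Lebesgue measure, and $f_r=m_r$. If $h(r)>0$, then
\[
f_r(u)=\frac1{h(r)}\int_{[0,h(r))}\vartheta_{h(r)}(t+u)\,\lambda_r(\diff t)
\]
has period $h(r)$ and mean $m_r:=\lambda_r([0,h(r)))/h(r)$. In both cases,
\begin{equation}\label{eq:ripple}
c_-(h(r))\,m_r\le f_r\le c_+(h(r))\,m_r.
\end{equation}

We may replace $h(r)$ by $h$ in \eqref{eq:ripple}. This is clear if $h(r)=0$. For $0<s<1$, Lemma~\ref{lem:logistic} with $\mu=(\delta_0+\delta_s)/2$ gives $s^2\varphi(su)=\int\varphi(u-t)\eta(\diff t)$. Integrating in $u$ shows that $\eta$ has mass $s$. Summing over $u+h\mathbb Z$ gives
\[
\vartheta_{sh}(su)=s^{-1}\int\vartheta_h(u-t)\,\eta(\diff t)\in[c_-(h),c_+(h)].
\]

Finally, $\xi_G(r)=r(Z'')+r(Z')+U\{r(Z)-r(Z')\}$. If $h(r)>0$ and $r(Z)\ne r(Z')$, this sweeps a whole number of periods as $U$ runs over $[0,1]$. The average of $f_r(\xi_G(r))$ over $U$ is then exactly $m_r$, as it is when $h(r)=0$. Hence \eqref{eq:segment} gives
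\begin{align*}
\int G\,\diff Q&=\int q(r)m_r\,\bar\lambda(\diff r),\\
\int F\,\diff Q&=\int\E\big[\{r(Z)-r(Z')\}^2f_r(\xi_F(r))\big]\,\bar\lambda(\diff r).
\end{align*}
By \eqref{eq:ripple}, $c_-(h)\int G\,\diff Q\le\int F\,\diff Q\le c_+(h)\int G\,\diff Q$. Since $c_-(h)\le1\le c_+(h)$, the limit in \eqref{eq:ratio} lies in $[c_-(h),c_+(h)]$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}
\label{sup:sharp}

Fix distinct $\ell,\ell+r\in\cL$ and $t\in\R$. Let $\bar r$ and $\tau^2>0$ be the mean and variance of $r(Z)$. Choose $t_n=n\bar r+O(1)$, with $t_n\in t+h(r)\mathbb Z$ if $h(r)>0$. Let the prior be carried by these two functions, with log-odds $t_n$ in favour of $\ell+r$.

Write $S_n:=\sum_ir(Z_i)$ and $\hat\tau^2:=n^{-1}\sum_i\{r(Z_i)-S_n/n\}^2$. The posterior log-odds are $t_n-S_n$, so
\[
\Delta=\E\Big[\frac{n\bar r-S_n}{1+e^{S_n-t_n}}\Big],\qquad \CFV=n\hat\tau^2\varphi(t_n-S_n).
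\]
The central limit theorem and uniform integrability give $\Delta/\sqrt n\to\tau/\sqrt{2\pi}$. Also, $|t_n-S_n|>n^{1/4}$ with probability tending to one. Hence $\CFV\to0$ in probability, as stated in Remark~\ref{rem:ties}.

Let $\mathfrak m$ be Lebesgue measure if $h(r)=0$, and $h(r)$ times counting measure on $h(r)\mathbb Z$ otherwise. The local limit theorem (Gnedenko and Kolmogorov, 1954, \S49; Stone, 1965) states that, for each bounded interval $J$ and uniformly in $u\in\R$,
\[
\tau\sqrt{2\pi n}\ \mathbb P(S_n\in u+J)=\mathfrak m(u+J)\,e^{-(u-n\bar r)^2/(2n\tau^2)}+o(1).
\]
As $\varphi$ is continuous with exponential tails, it follows that $\tau\sqrt{2\pi n}\,\E[\varphi(t_n-S_n)]\to\vartheta_{h(r)}(t)$. Since $\E[(\hat\tau^2-\tau^2)^2]=O(n^{-1})$ and $\varphi^2\le\varphi$, the Cauchy--Schwarz inequality gives
\[
\E[|\hat\tau^2-\tau^2|\,\varphi(t_n-S_n)]=O(n^{-3/4}).
\]
Therefore $\E[\CFV]/\Delta\to\vartheta_{h(r)}(t)$.

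Every point of $[c_-(h),c_+(h)]$ equals $\vartheta_h(t)$ for some $t$. Choose $r_j\in\mathcal R$ with $h(r_j)\to h$, so that $\vartheta_{h(r_j)}(t)\to\vartheta_h(t)$. Letting $j$ grow slowly enough with $n$ proves (ii).

If $h>0$, then $c_+(h)>1$ by \eqref{eq:theta}, and (ii) rules out the convergence in (iii). Now let $h=0$, and suppose that $|\E[\CFV]-\Delta|\ge\epsilon(1+\Delta)$ for some priors along a subsequence. By \eqref{eq:rep} and \eqref{eq:equiv}, the left side is at most $C\Delta$, so $\Delta$ is bounded away from zero. The proof of (i) applies along this subsequence and gives $\E[\CFV]/\Delta\to1$, a contradiction. \qed

\section{Proofs of the lemmas}
\label{sup:lemmas}

\subsection{Proof of Lemma~\ref{lem:segment}}

The measure $Q$ is $\sigma$-finite because $V>0$ on $\cM_1$. Sets of full $P$-measure are dense in $\cZ$. By Fubini's theorem, there are therefore $a_0\in\cZ$ and a countable dense set $\mathcal D\subset\cZ$ with
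\[
\int v(\rho;a,a_0)\,Q(\diff\rho)<\infty\qquad(a\in\mathcal D).
\]
Fix $a_1,a_2\in\mathcal D$, and define the bounded vector $X(\ell):=(\ell(a_1)-\ell(a_0),\,\ell(a_2)-\ell(a_0))$. Let $\Sigma(\rho)$ be its covariance matrix under $\rho$, and let $\rho^u\propto e^{\langle u,X\rangle}\rho$ for $u\in\R^2$.

Each $T_a$ is a homeomorphism, so $Q$ is also invariant under its inverse. Hence $Q$ is invariant under $\rho\mapsto\rho^u$ for $u\in\mathbb Z^2$. By \eqref{eq:compare}, the quadratic form $\Sigma(\rho^u)$ changes by at most a constant factor as $u$ moves within a unit square. Thus the lattice sums below are comparable to the corresponding integrals.

Suppose that $\det\Sigma(\rho)>0$. The map $u\mapsto\int X\diff\rho^u$ is the gradient of a strictly convex function, so it is injective. Its Jacobian matrix is $\Sigma(\rho^u)$, and its range lies in a bounded set that does not depend on $\rho$. By a change of variables,
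\begin{equation}\label{eq:det}
\sum_{u\in\mathbb Z^2}\det\Sigma(\rho^u)\le C\int_{\R^2}\det\Sigma(\rho^u)\,\diff u\le C'.
\end{equation}
On the other hand, for each $u_2$, the integral $\int\Sigma_{11}(\rho^u)\diff u_1$ equals the length of the convex hull of the support of $X_1$ under $\rho$. This length is positive and does not depend on $u_2$. Therefore
\begin{equation}\label{eq:div}
\sum_{u\in\mathbb Z^2}\Sigma_{11}(\rho^u)=\infty.
\end{equation}

If $\det\Sigma(\rho)=0$, then \eqref{eq:det} still holds, because every term vanishes. Invariance and Tonelli's theorem now give
\begin{align*}
\int\det\Sigma(\rho)\sum_{u\in\mathbb Z^2}\Sigma_{11}(\rho^{-u})\,\diff Q
&=\int\Sigma_{11}(\rho)\sum_{u\in\mathbb Z^2}\det\Sigma(\rho^u)\,\diff Q\\
&\le C'\int v(\rho;a_1,a_0)\,\diff Q<\infty.
\end{align*}
By \eqref{eq:div}, $\det\Sigma(\rho)=0$ for $Q$-almost every $\rho$. This holds simultaneously for all pairs $a_1,a_2\in\mathcal D$.

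The linear map $\ell\mapsto(\ell(a)-\ell(a_0))_{a\in\mathcal D}$ is injective on continuous functions that vanish at $z_0$. If the support of $\rho$ contained three affinely independent functions, their images would remain affinely independent in some pair of coordinates $a_1,a_2$. For that pair we would have $\det\Sigma(\rho)>0$. So the support of almost every $\rho$ lies on a line, and it is compact. \qed

\subsection{Proof of Lemma~\ref{lem:logistic}}

Uniqueness holds because the Fourier transform of $\varphi$ has no zeros. If $\mu$ is a point mass, take $\eta=0$. If its support is $\{0,1\}$, take the unit mass at $\log(\mu\{0\}/\mu\{1\})$.

Otherwise $\mu((0,1))>0$. Put $M(\zeta):=\int e^{\zeta x}\mu(\diff x)$ for complex $\zeta$. Then $M>0$ on the real axis, and
\[
\operatorname{Im}M(u+iy)=\int e^{ux}\sin(yx)\,\mu(\diff x)>0\qquad(0<y\le\pi).
\]
Thus $\arg M\in[0,\pi]$ is harmonic in the strip $0<y<\pi$, continuous on its closure, and zero on the real axis. With $N(t):=\pi^{-1}\arg M(t+i\pi)$, the Poisson formula for bounded harmonic functions on the strip reads
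\[
\arg M(u+iy)=\frac12\int\frac{\sin y}{\cosh(u-t)+\cos y}\,N(t)\,\diff t.
\]
Divide by $y$ and let $y\downarrow0$. Since $\varphi(s)=1/(2+2\cosh s)$, we obtain
\[
\Lambda'(u)=\int\varphi(u-t)N(t)\,\diff t.
\]

The function $N$ is non-decreasing. Indeed, at $\zeta=t+i\pi$,
\[
\pi|M|^2N'(t)=\operatorname{Im}(M'\overline M)
=\frac12\iint(x-x')\sin\{\pi(x-x')\}\,e^{t(x+x')}\mu(\diff x)\mu(\diff x')\ge0,
\]
because $|x-x'|\le1$. Differentiating the formula for $\Lambda'$ and integrating by parts proves the lemma with $\eta(\diff t)=N'(t)\diff t$. This measure has mass at most one. In each case, the formula for $\eta$ is measurable in $\mu$. \qed

\section{Proof of Proposition~\ref{prop:linear}}
\label{sup:linear}

Write $x_i=t_iw$ with $t_i$ i.i.d.\ standard normal, and $t:=(t_1,\dots,t_n)^\top$. Put $s:=n^{-1}\sum_it_i^2$ and $s_4:=n^{-1}\sum_it_i^4$. The regularized hat matrix and the mean residual are
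\[
H=\frac{tt^\top}{n(s+\alpha)},\qquad a:=(I_n-H)X\beta_0=\frac{b\alpha}{s+\alpha}\,t.
\]
By Lemma~2 and Proposition~1 of Okuno and Yano (2021), the fixed-design gap is $\operatorname{tr}H=s/(s+\alpha)$, and
\begin{align*}
\E[\FV\mid X]&=\operatorname{tr}H+\sum_i\Big\{-\frac32H_{ii}^2+H_{ii}(H^2)_{ii}+\frac{H_{ii}a_i^2}{\sigma_0^2}\Big\},\\
\E[\JFV\mid X]&=\operatorname{tr}\Big(H-\frac32H^2+H^3\Big)+\frac{a^\top Ha}{\sigma_0^2}.
\end{align*}
Substitution gives
\begin{align*}
\E[\FV\mid X]&=\frac s{s+\alpha}+\frac{b^2\alpha^2s_4}{\sigma_0^2(s+\alpha)^3}+O(s_4/n),\\
\frac{\E[\JFV\mid X]}n&=\frac{b^2\alpha^2s^2}{\sigma_0^2(s+\alpha)^3}+O(1/n).
\end{align*}
Since $s\to1$ and $s_4\to3$ in $L^2$, both expressions converge in $L^1$ to the stated limits.

For $\Delta$, put $\zeta:=n^{-1}\sum_it_i\varepsilon_i$ and $\gamma:=w^\top\theta-b$. The posterior of $\gamma$ has mean $(\zeta-\alpha b)/(s+\alpha)$ and variance $\sigma_0^2/\{n(s+\alpha)\}$. Given $X$, the variable $\zeta$ has mean zero and variance $\sigma_0^2s/n$. Hence
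\begin{align*}
\Delta&=\frac n{2\sigma_0^2}\E\,\E_\theta[(1-s)\gamma^2+2\zeta\gamma]\\
&=\E\Big[\frac s{s+\alpha}\Big]+\frac{nb^2\alpha^2}{2\sigma_0^2}\E\Big[\frac{1-s}{(s+\alpha)^2}\Big]+O(\E|1-s|).
\end{align*}
We have $\E[s]=1$, $\V[s]=2/n$ and $\E|s-1|^3=O(n^{-3/2})$. A Taylor expansion at $s=1$ gives $n\E[(1-s)/(s+\alpha)^2]\to4/(1+\alpha)^3$, which proves the last limit. \qed

\section{Proof of Theorem~\ref{thm:nn}}
\label{sup:nn}

\textbf{The first step: Bounded Lipschitz regression functions.} Fix $A>0$. Consider all functions $g$ on the support of $x$ whose supremum norm and Lipschitz constant are at most $A$. Their squared losses, normalized to vanish at $z_0$, form a class $\cL_A$. It satisfies (C1) by the Arzel\`a--Ascoli theorem, and it has the envelope $B(x,y)=C(1+|y|)$.

Up to an additive constant, the difference of the losses of $g$ and $\tilde g$ is
\[
r(x,y)=\sigma_0^{-2}(\tilde g-g)(x)\{\varepsilon+k(x)\},\qquad k:=g_*-(g+\tilde g)/2,
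\]
where $k$ is uniformly bounded. Since $x$ and $\varepsilon$ are independent, for each $t$ the numerator in (C2) is at most a constant times $\E[(\tilde g-g)^2(x)]$. Conditioning on $x$ shows that the denominator is at least $2\sigma_0^{-4}\V[\varepsilon]\,\E[(\tilde g-g)^2(x)]$. So (C2) holds.

If $r$ is not constant, then $\tilde g(x)\ne g(x)$ with positive probability. Given such an $x$, the variable $r(x,y)$ is a non-constant affine function of $\varepsilon$, so it is not concentrated on an arithmetic progression. Thus $h=0$, and Theorem~\ref{thm:main}(iii) gives \eqref{eq:state} for all priors on $\cL_A$.

\textbf{The second step: Posterior tails.} Append each bias vector to its weight matrix, and let $R(\theta)$ be one plus the largest operator norm of these $L$ matrices. By induction over the layers, both the supremum norm and the Lipschitz constant of $g_\theta$ on the support of $x$ are at most $CR(\theta)^L$.

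An $M\times M'$ standard Gaussian matrix has norm exceeding $\sqrt M+\sqrt{M'}+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem~II.13). The widths are $O(n)$ and the prior variance is $O(1/n)$. So there are $c,s_0>0$ such that
\[
\rho_0(R>s)\le Le^{-cns^2}\le\tfrac12\qquad(s\ge s_0).
\]
Put $Y:=n^{-1}\sum_iy_i^2$. Restricting to $\{R\le s_0\}$ bounds the normalizing constant of the posterior below by $\frac12e^{-Cn(1+Y)}$. The loss in \eqref{eq:ridge} is non-negative, so
\[
\rho_n(R>s)\le2L\exp\{Cn(1+Y)-cns^2\}\qquad(s\ge s_0).
\]
All moments of $y$ are finite, so $\E|Y-\E Y|^{2j}=O(n^{-j})$ for each $j\in\mathbb N$. Choose $s_1\ge s_0$ with $cs_1^2\ge4C(1+\E Y)$. For $s\ge s_1$ and every $j$, Markov's inequality gives
\begin{equation}\label{eq:sieve}
\E[\rho_n(R>s)]\le2Le^{-cns^2/2}+\mathbb P\{C(1+Y)>cs^2/2\}\le K_j(ns)^{-j},
\end{equation}
where $K_j$ does not depend on $n$ or $s$.

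\textbf{The third step: Truncation.} Let $\rho_n'$ be $\rho_n$ conditioned on $\{R\le s_1\}$. It is the posterior for the prior conditioned on the same set, so the first step applies to it with $A=Cs_1^L$.

Let $f(\theta)=\ell_\theta(x,y)-\ell_\theta(x',y')$ for two training or test observations, and put $W:=1+y^2+y'^2$. Then $|f|\le CWR^{2L}$. Write $\rho_n$ as a mixture of $\rho_n'$ and its conditional law on $\{R>s_1\}$. It follows that the means of $f$ under $\rho_n$ and $\rho_n'$, and likewise its variances, differ by at most
\[
CW^2\int_{\{R>s_1\}}R^{4L}\,\diff\rho_n.
\]
By \eqref{eq:sieve} and the Cauchy--Schwarz inequality, this has expectation $O(n^{-j})$ for every $j$. Truncation therefore changes both $\Delta$ and $\E[\CFV]$ by $o(1)$. Finally, \eqref{eq:sieve} shows that $\E[\FV]$ and $\E[\JFV]$ are finite, so \eqref{eq:state} follows. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
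\item Aizenman, M. and Contucci, P. (1998). On the stability of the quenched state in mean-field spin-glass models. \emph{Journal of Statistical Physics}, 92, 765--783.
\item Benjamini, I., Lyons, R., Peres, Y. and Schramm, O. (1999). Group-invariant percolation on graphs. \emph{Geometric and Functional Analysis}, 9, 29--66.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.
\item Giordano, R. and Broderick, T. (2023). The Bayesian infinitesimal jackknife for variance. arXiv:2305.06466.
\item Gnedenko, B. V. and Kolmogorov, A. N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.
\item Iba, Y. (2023). W-kernel and its principal space for frequentist evaluation of Bayesian estimators. arXiv:2311.13017.
\item Iba, Y. and Yano, K. (2022). Posterior covariance information criterion for arbitrary loss functions. arXiv:2206.05887.
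\item Nagayasu, S. and Watanabe, S. (2020). Asymptotic behavior of free energy when optimal probability distribution is not unique. arXiv:2012.08338.
\item Ninomiya, Y. (2021). Prior intensified information criterion. arXiv:2110.12145.
\item Okuno, A. and Yano, K. (2021). A generalization gap estimation for overparameterized models via the Langevin functional variance. arXiv:2112.03660.
\item Schilling, R. L., Song, R. and Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.
\item Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Annals of Mathematical Statistics}, 36, 546--551.
\item Watanabe, S. (2010a). Equations of states in singular statistical estimation. \emph{Neural Networks}, 23, 20--34.
\item Watanabe, S. (2010b). Asymptotic learning curve and renormalizable condition in statistical learning theory. \emph{Journal of Physics: Conference Series}, 233, 012014.
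\end{list}

\end{document}
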